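# Phase-Wrapping Ambiguities in Phase Contrast Tomography: A Classification by Symmetric Matrix Pencils

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent X-rays record the projections of a specimen's refractive decrement only modulo the wavelength. Two specimens whose difference has an integer-valued Radon transform therefore cannot be told apart by phase contrast tomography. The known examples of such differences are combinations of inverse square root densities on discs and balls.

In this work, the ambiguities are determined completely in weak $L^2$, the space in which they first occur. A compactly supported planar function of this class has integer-valued projections for a set of angles of positive measure if and only if its sinogram is the difference of the eigenvalue counting functions of $A\cos\theta+B\sin\theta\pm C$ for real symmetric matrices $A,B,C$. Every triple occurs, and some give non-negative invisible objects that are not made of discs. In three dimensions, three coplanar rotation axes leave only combinations of balls, whereas two axes do not suffice. The same matrices govern the Tikhonov functional of the problem: its $\Gamma$-limit at the scale $\alpha\log(1/\alpha)$ is the matrix size divided by $\pi$.

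## 1 Introduction

Classical X-ray tomography measures line integrals of an absorption coefficient, and these determine the specimen. Phase contrast tomography reaches much smaller and more transparent samples by measuring refraction as well. The refractive line integrals, however, enter the transmitted wave as a phase. They are thus known only up to integer multiples of the wavelength, which is called *phase-wrapping*.

Maretzke [1, 2] proved that one near-field hologram determines the wave transmitted by a compact specimen. He deduced uniqueness of the tomographic problem for specimens whose phase shifts stay below $2\pi$, and regarded phase-wrapping as an obstruction for stronger ones [1, §§2.4.3, 3.5]. A second theme of [1] is that the Helgason–Ludwig conditions couple the projections and thereby help phase retrieval. This suggests the question studied here: *which wrapping errors are consistent with being the sinogram of an object?*

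Few results bear on this question. Beckmann, Bhandari and Krahmer [3] exclude wrapping errors when all projections are continuous, and Fannjiang [4] treats a discrete model. For square-integrable objects they are easily excluded as well: almost all projections have half a derivative in $L^2$, and integer-valued functions of this regularity are constant [5]. On the other hand, the function

$$b_{\mathbf c,\rho}(\mathbf x)=\frac1\pi\big(\rho^2-|\mathbf x-\mathbf c|^2\big)^{-1/2}\quad\text{for }|\mathbf x-\mathbf c|<\rho,\tag{1.1}$$

extended by zero, has integral one along every line through the open ball. Ilmavirta and Paternain [6] showed that balls are the only smooth strictly convex domains carrying such a function. They also noted that functions like (1.1) are transparent to measurements of a complex exponential of the X-ray transform. To our knowledge, no examples other than combinations of (1.1) have been recorded, and no classification has been attempted.

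The function (1.1) narrowly fails to be square-integrable and lies in the weak space $L^{2,\infty}$. In this work, we classify all ambiguities in that space, without assumptions on the shape or smoothness of the jump set. In the plane, their sinograms are exactly the functions

$$\#\{\text{eigenvalues of }A\cos\theta+B\sin\theta+C\text{ above }s\}-\#\{\text{eigenvalues of }A\cos\theta+B\sin\theta-C\text{ above }s\}$$

with real symmetric matrices of finite size (Theorem 3.6). The planar theorem of [6] is the case of $1\times1$ matrices. In space, three coplanar rotation axes reduce the ambiguities to combinations of balls (Theorem 3.10). All these objects are unbounded, yet they are exactly the limits of the almost invisible square-integrable ones (Theorem 4.1).

Several ingredients come from earlier work. Moment conditions were used to prove rigidity by Ilmavirta and Paternain [6] and by Boman [7]. The exponential transform in §3.2 is the classical tool of the Markov moment problem [8], and the matrices are supplied by a theorem of Hanselka [9]. Gallay and Serre [10] and Heinävaara [11] attach different planar measures to the eigenvalues of $A\cos\theta+B\sin\theta$. The contour shift in §3.3 is modelled on the theory of hyperbolic equations [12]. Lemma 3.5 is a tomographic variant of the compactness theory for phase transitions with an $H^{1/2}$-energy [13, 14, 15].

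Section 2 formulates the problem, which is solved in Section 3. Section 4 treats regularized reconstruction. Quoted theorems are stated in Appendix A, and two technical lemmas are proved in Appendix B.

## 2 Physical Model

### 2.1 The Forward Operator

Let $\mathbf n_\theta=(\cos\theta,\sin\theta)$ and $\mathbf n'_\theta=(-\sin\theta,\cos\theta)$. The projections of a compactly supported distribution $g$ on $\mathbb R^2$ are defined by $\langle\mathcal R_\theta g,\varphi\rangle=\langle g,\varphi(\mathbf x\cdot\mathbf n_\theta)\rangle$. For integrable $g$, they are the usual line integrals. With $\hat g(\boldsymbol\xi)=\langle g,e^{-i\boldsymbol\xi\cdot\mathbf x}\rangle$, the Fourier slice theorem reads $\widehat{\mathcal R_\theta g}(\sigma)=\hat g(\sigma\mathbf n_\theta)$. The Helgason–Ludwig conditions express that the moments

$$\langle\mathcal R_\theta g,s^k\rangle=\langle g,(\mathbf x\cdot\mathbf n_\theta)^k\rangle\tag{2.1}$$

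are trigonometric polynomials in $\theta$. In particular, any infinite set of projections determines $g$.

We measure lengths in wavelengths. A *specimen* is a compactly supported function $N=\delta-i\beta\in L^1(\mathbb R^3)$ with $\beta$ bounded below, where $1-N$ is the refractive index. Applying $\mathcal R_\theta$ in each slice orthogonal to the rotation axis, the model of [1] gives the transmission function and the measured intensity

$$O_\theta(N)=\exp(-2\pi i\,\mathcal R_\theta N),\qquad I_\theta(N)=|\mathcal D(O_\theta(N))|^2.\tag{2.2}$$

Here, the illumination is a plane wave and $\mathcal D$ is the Fresnel propagator for a fixed positive distance. By Maretzke's Theorem A.1, the restriction of $I_\theta(N)$ to any non-empty open set determines $O_\theta(N)$.

### 2.2 Invisible Objects

We call $g$ *invisible at the angle $\theta$* if $\mathcal R_\theta g$ is an integrable function with integer values almost everywhere. We call it *invisible* if this holds at all angles. Two specimens thus give the same hologram at $\theta$ precisely if their difference is invisible at $\theta$.

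Recall that $g\in L^{2,\infty}$ means $\sup_{t>0}t^2|\{|g|>t\}|<\infty$. On bounded sets, $L^2\subset L^{2,\infty}\subset L^p$ for all $p<2$.

**Problem 2.1 (Phase-Wrapping Ambiguities).** *Find all compactly supported $g\in L^{2,\infty}$ that are invisible on a set of angles of positive measure.*

## 3 Analysis of the Problem

In §§3.1–3.4 we work in a single slice. Throughout, $\Omega_R\subset\mathbb R^2$ is the closed disc of radius $R$ about the origin, and $\operatorname{Var}$ denotes the total variation of the distributional derivative on $\mathbb R$.

### 3.1 Objects Generated by Matrix Pencils

**Definition 3.1 (Pencils).** A *pencil* of size $n\ge0$ is a function $H(\theta)=A\cos\theta+B\sin\theta+C$ with real symmetric $n\times n$ matrices $A,B,C$. We set $\|H\|=\max_\theta\|H(\theta)\|$ and

$$\check H(\theta)=-H(\theta+\pi)=A\cos\theta+B\sin\theta-C.$$

The pencil is *reduced* if $H(\theta)$ and $\check H(\theta)$ share an eigenvalue for only finitely many $\theta\in[0,2\pi)$. If $\nu(M,s)$ counts the eigenvalues of $M$ above $s$ with multiplicity, we put

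$$u_H(\theta,s)=\nu(H(\theta),s)-\nu(\check H(\theta),s).$$

This is the spectral shift function of the two matrices. It turns out always to be a sinogram.

**Lemma 3.2 (Existence).** *For every pencil there is a unique compactly supported distribution $g_H$ with $\mathcal R_\theta g_H=u_H(\theta,\cdot)$ for all $\theta$. It is real, is supported in $\Omega_{\|H\|}$ and satisfies*

$$\hat g_H(\sigma\mathbf n_\theta)=\frac i\sigma\operatorname{tr}\big(e^{-i\sigma H(\theta)}-e^{-i\sigma\check H(\theta)}\big),\qquad|\hat g_H(\boldsymbol\xi)|\le2n\min\big(\|C\|,|\boldsymbol\xi|^{-1}\big).\tag{3.1}$$

**Proof:** For $\boldsymbol\xi\in\mathbb C^2$ and $\sigma^2=\xi_1^2+\xi_2^2$, set

$$\Psi(\boldsymbol\xi)=\int_{-1}^1\operatorname{tr}\big(C\,e^{-i(\xi_1A+\xi_2B+t\sigma C)}\big)\,dt.$$

The integral is even in $\sigma$, so $\Psi$ is entire. We have $2(\Im\sigma)^2=|\sigma^2|-\Re\sigma^2\le2|\Im\boldsymbol\xi|^2$. Hence the Hermitian part of the exponent is $|\Im\boldsymbol\xi|$ times a convex combination of $H(\theta)$ and $\check H(\theta)$ for some real $\theta$. This gives $|\Psi(\boldsymbol\xi)|\le2n\|C\|e^{\|H\||\Im\boldsymbol\xi|}$.

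By the Paley–Wiener–Schwartz theorem, $\Psi=\hat g_H$ for a distribution supported in $\Omega_{\|H\|}$. Carrying out the integration in $t$ yields the formula in (3.1), whose right hand side is the Fourier transform of $u_H(\theta,\cdot)$. Uniqueness and reality follow from (2.1). ∎

We call the invisible distributions $g_H$ *pencil objects*. The scalar pencil $\mathbf c\cdot\mathbf n_\theta\pm\rho$ generates $\pm b_{\mathbf c,\rho}$, and diagonal pencils generate the finite integer combinations of such functions.

### 3.2 Consistency and Algebraic Structure

Next we show that the conditions (2.1) force every sinogram with boundedly many integer jumps to be of this form.

**Theorem 3.3 (Algebraic Structure).** *Let $g$ be a distribution supported in $\Omega_R$ and let $K<\infty$. Assume that, for infinitely many $\theta\in[0,2\pi)$, $g$ is invisible at $\theta$ and $\operatorname{Var}(\mathcal R_\theta g)\le2K$. Then $g=g_H$ for a reduced pencil with $\|H\|\le R$.*

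**Proof:** For complex $\theta$ and $\mathbf x\in\Omega_R$ we have $|\mathbf x\cdot\mathbf n_\theta|\le Re^{|\Im\theta|}$. Hence

$$\Phi(\theta,z)=\exp\big\langle g,(\mathbf x\cdot\mathbf n_\theta-z)^{-1}\big\rangle=1+\sum_{k\ge1}d_k(\theta)z^{-k}$$

is holomorphic and free of zeros for $|z|>Re^{|\Im\theta|}$. For real $\theta$, the exponential is holomorphic and free of zeros for all $z\notin[-R,R]$. By (2.1), the $d_k$ are trigonometric polynomials.

At each of the given angles, $\mathcal R_\theta g$ is a sum of at most $K$ functions $\mathbb 1_{s<s_j}-\mathbb 1_{s<\check s_j}$, so that

$$\Phi(\theta,z)=\prod_j\frac{z-s_j}{z-\check s_j}.\tag{3.2}$$

By Theorem A.2, all minors of order greater than $K$ of the Hankel matrix $(d_{i+j-1}(\theta))$ vanish at these angles. Being trigonometric polynomials, they vanish identically. Let $n$ be the maximal rank over all complex $\theta$. It is attained with finitely many exceptions modulo $2\pi$.

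Apart from these exceptions, Theorem A.2 gives $\Phi=Q/\check Q$ with coprime monic polynomials in $z$ of degree $n$, whose coefficients are rational in $e^{i\theta}$. All their roots satisfy $|z|\le Re^{|\Im\theta|}$. The coefficients of $z^{n-j}$ are therefore $O(e^{j|\Im\theta|})$, and so are trigonometric polynomials of degree at most $j$. For real $\theta$, all roots lie in $[-R,R]$. By continuity, this includes the exceptional angles.

Put $t=\tan(\theta/2)$. Then $(1+t^2)^nQ\big(\theta,Z/(1+t^2)\big)$ is a real polynomial in $(t,Z)$. It is monic in $Z$ and has only real roots for real $t$. By Theorem A.3, it equals $\det(Z-M(t))$ for a real symmetric polynomial matrix $M$. The bound on the roots gives $\|M(t)\|\le R(1+t^2)$, so $M$ has degree at most two:

$$M(t)=(1-t^2)A+2tB+(1+t^2)C.$$

Thus $Q(\theta,z)=\det(z-H(\theta))$ for a pencil with $\|H\|\le R$.

By definition, $\Phi(\theta+\pi,-z)=1/\Phi(\theta,z)$. Coprimality then implies

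$$\check Q(\theta,z)=(-1)^nQ(\theta+\pi,-z)=\det(z-\check H(\theta)),$$

and $H$ is reduced. By (3.2), $g$ and $g_H$ give rise to the same function $\Phi$. They have the same moments and therefore coincide. ∎

In particular, every pencil object $g$ comes from a reduced pencil. If its size is $n$, then $\operatorname{Var}(\mathcal R_\theta g)=2n$ at all but finitely many angles. Hence $n$ is the least size of any pencil generating $g$. We call it the *degree* $\deg g$.

### 3.3 Regularity of Pencil Objects

So far, $g_H$ is only a distribution. To describe it, let $H$ be reduced. By Theorem A.4, its eigenvalues are distinct real analytic functions $\lambda_j(\theta)$, repeated with multiplicities $m_j$. The shift by $2\pi$ permutes them. They are thus periodic and holomorphic near a strip $|\Im\theta|\le v_0$. Set

$$\gamma_j=\lambda_j\mathbf n_\theta+\lambda_j'\mathbf n_\theta',\qquad r_j=\lambda_j+\lambda_j'',\qquad\text{so that}\quad\gamma_j'=r_j\mathbf n_\theta'.$$

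The curve $\gamma_j$ is the envelope of the lines $\mathbf x\cdot\mathbf n_\theta=\lambda_j(\theta)$, and $r_j$ is its signed radius of curvature. No $r_j$ vanishes identically. Otherwise $\lambda_j(\theta+\pi)=-\lambda_j(\theta)$, and $H$ would not be reduced.

The union $\Gamma$ of these curves is called the *caustic*. A point of $\Gamma$ is *regular* if it equals $\gamma_j(a)$ for exactly one pair $(j,a)$ with $a\in[0,2\pi)$, and if $r_j(a)\ne0$.

**Theorem 3.4 (Regularity).** *For a reduced pencil, all but finitely many points of $\Gamma$ are regular, and $g_H$ is a function in $L^{2,\infty}(\mathbb R^2)$ with the following properties.*

*(a) It is real analytic outside $\Gamma$.*

*(b) Near a regular point $\gamma_j(a)$, we have $g_H=G+S$ with $G$ analytic. The function $S$ vanishes on one side of $\Gamma$. On the other side, which faces the centre of curvature,*

$$S(\mathbf x)\sim\frac{m_j\operatorname{sgn}r_j(a)}{\pi\sqrt{2|r_j(a)|\operatorname{dist}(\mathbf x,\Gamma)}}\qquad\text{as }\mathbf x\to\gamma_j(a).$$

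*(c) Its distribution function satisfies $\displaystyle\lim_{t\to\infty}t^2|\{|g_H|>t\}|=\frac1\pi\sum_jm_j^2$.*

**Proof:** *Step 1: The caustic.* Each $r_j$ has finitely many zeros in $[0,2\pi]$. Suppose that $\gamma_j(a)=\gamma_l(a')$ for infinitely many $(a,a')\in[0,2\pi)^2$ with $(j,a)\ne(l,a')$. This bounded semianalytic set then contains an arc, along which neither $a$ nor $a'$ is constant. Comparing tangents gives $a'=a+k\pi$ with $k\in\{0,\pm1\}$. Hence $\lambda_l(\cdot+k\pi)=(-1)^k\lambda_j$ identically. The case $k=0$ contradicts $(j,a)\neq(l,a')$, and $k=\pm1$ contradicts reducedness. Thus only finitely many points are not regular.

*Step 2: A residue formula.* Let $p_j(\mathbf x,\theta)=\lambda_j(\theta)-\mathbf x\cdot\mathbf n_\theta$, and let primes denote derivatives in $\theta$. Since $p_j+p_j''=r_j$, no $p_j(\mathbf x,\cdot)$ vanishes identically. A real zero $a$ is multiple if and only if $\mathbf x=\gamma_j(a)$.

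Let $g_\varepsilon$ be the inverse Fourier transform of $e^{-\varepsilon|\boldsymbol\xi|}\hat g_H$. We insert (3.1) in polar coordinates, integrate over $\sigma>0$ and shift $\theta$ by $\pi$ in the second term. This gives

$$g_\varepsilon(\mathbf x)=\frac1{2\pi^2}\,\Re\int_0^{2\pi}\sum_j\frac{m_j\,d\theta}{p_j(\mathbf x,\theta)-i\varepsilon}.$$

Fix $\mathbf x_0\in\mathbb R^2$ and choose $v_1\in(0,v_0)$ such that no $p_j(\mathbf x_0,\cdot)$ has a zero with $0<\Im\theta\le v_1$. The integrand is $2\pi$-periodic. For $\mathbf x$ in a small neighbourhood $U$ of $\mathbf x_0$, we move the contour to $\Im\theta=v_1$. If all zeros of the $p_j(\mathbf x,\cdot)$ with $0\le\Im\theta\le v_1$ are simple, we obtain

$$g_0(\mathbf x):=\lim_{\varepsilon\to0}g_\varepsilon(\mathbf x)=G(\mathbf x)-\frac1\pi\sum_jm_j\sum_\theta\Im\frac1{p_j'(\mathbf x,\theta)}.\tag{3.3}$$

Here, $G$ is the contribution of the new contour and is analytic in $U$. The inner sum runs over the zeros in $[0,2\pi)+i(0,v_1)$. Real zeros drop out because their residues become real in the limit.

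As $U$ shrinks, the zeros in question approach the real zeros of the $p_j(\mathbf x_0,\cdot)$. A simple real zero remains real and simple under small changes of $\mathbf x$. If $\mathbf x_0\notin\Gamma$, the sum in (3.3) is therefore empty and the convergence is uniform near $\mathbf x_0$. Thus $g_H$ coincides outside $\Gamma$ with the analytic function $g_0$.

*Step 3: Regular points.* For $\theta=a+iv$ we have $\mathbf n_\theta=\cosh v\,\mathbf n_a+i\sinh v\,\mathbf n_a'$. If $v\ne0$, the equation $p_j(\mathbf x,\theta)=0$ thus has the single real solution

$$X_j(\theta)=\frac{\Re\lambda_j(\theta)}{\cosh v}\mathbf n_a+\frac{\Im\lambda_j(\theta)}{\sinh v}\mathbf n_a'=\gamma_j(a)-\tfrac12r_j(a)v^2\mathbf n_a+O(v^2)\mathbf n_a'+O(v^4).\tag{3.4}$$

It is analytic in $(a,v^2)$, also at $v=0$. Let $q_j(\theta)=p_j'(X_j(\theta),\theta)$. Differentiating $X_j\cdot\mathbf n_\theta=\lambda_j$ gives $dX_j\cdot\mathbf n_\theta=q_j\,d\theta$. Together with (3.4), this yields

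$$|\det DX_j|=\frac{|q_j|^2}{\sinh v\cosh v}\quad(v>0),\qquad q_j(a+iv)=iv\,r_j(a)+O(v^2).\tag{3.5}$$

If $\mathbf x_0$ is regular, exactly one real zero per period is multiple, and it is double. For nearby $\mathbf x$, it splits into two real zeros or a conjugate pair. By (3.4), $(a,v^2)\mapsto X_j$ is a local diffeomorphism, and $v>0$ parametrizes the side of $\Gamma$ facing the centre of curvature. The conjugate pair occurs exactly on this side. There, (3.3) gives $g_0=G+S$ with

$$S(X_j(\theta))=-\frac{m_j}\pi\,\Im\frac1{q_j(\theta)}=\frac{m_j}{\pi v\,r_j(a)}+O(1).\tag{3.6}$$

Since $\operatorname{dist}(X_j(\theta),\Gamma)\sim\frac12|r_j(a)|v^2$, this proves (b) for $g_0$.

*Step 4: The distribution function.* Let $I\subset[0,2\pi)$ be a compact interval on which $\gamma_j$ passes only through regular points. By (3.5) and (3.6), the part of $\{|g_0|>t\}$ along this arc has area

$$(1+o(1))\int_I\int_0^{m_j/(\pi t|r_j(a)|)}v\,r_j(a)^2\,dv\,da=(1+o(1))\frac{m_j^2|I|}{2\pi^2t^2}.\tag{3.7}$$

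Now let $\mathbf x_0\in\Gamma$ be non-regular and let $\eta>0$. Shrink $U$ so that $G$ is bounded and the real parts of all zeros in (3.3) lie in a set $I_\eta$ of measure at most $\eta$. Multiple zeros occur only on $\Gamma$ and at critical values of the $X_j$. By Sard's theorem, (3.3) thus holds almost everywhere in $U$.

Counted with the weights $m_j$, the sum in (3.3) has at most $2n$ terms, because $\det(H(\theta)-\mathbf x\cdot\mathbf n_\theta)$ is a non-zero trigonometric polynomial of degree at most $n$. For large $t$, almost every $\mathbf x\in U$ with $|g_0(\mathbf x)|>t$ therefore equals some $X_j(\theta)$ with $|q_j(\theta)|<2n/t$. By (3.5) and Lemma B.1,

$$|U\cap\{|g_0|>t\}|\le\sum_j\int_{I_\eta}\int_{\{0<v<v_0:\ |q_j|<2n/t\}}|q_j|^2\,\frac{dv}v\,da\le\frac{c\,\eta}{t^2},$$

where $c$ depends only on $H$. Outside any neighbourhood of $\Gamma$, the function $g_0$ is bounded. Summing (3.7) and letting $\eta\to0$ gives (c) for $g_0$. In particular, $g_0\in L^{2,\infty}$.

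*Step 5: No part of $g_H$ is concentrated on $\Gamma$.* We have $g_H\in W^{-1/4,2}$ by (3.1), and $g_0\in L^{8/5}\subset W^{-1/4,2}$ by the Sobolev embedding. Their difference is supported on $\Gamma$, which consists of finitely many curves of finite length. Let $\chi_h$ be a standard cutoff that equals one near $\Gamma$ and is supported within distance $h$ of it. For any test function $\varphi$,

$$\|\chi_h\varphi\|_{L^2}=O(h^{1/2}),\qquad\|\chi_h\varphi\|_{W^{1,2}}=O(h^{-1/2}).$$

By interpolation, $\chi_h\varphi\to0$ in $W^{1/4,2}$. Hence $\langle g_H-g_0,\varphi\rangle=\langle g_H-g_0,\chi_h\varphi\rangle=0$. ∎

### 3.4 Classification in the Plane

In order to apply Theorem 3.3 to Problem 2.1, we have to bound the number of jumps. The following lemma does so for approximately invisible objects, which will also be needed in Section 4.

**Lemma 3.5 (Counting the Jumps).** *Let $\Theta\subset[0,2\pi)$ have positive measure, let $\alpha_j\to0^+$ and put $\ell_j=\log(1/\alpha_j)$. Let $g_j\in L^2(\Omega_R)$ be real functions with*

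$$\|\operatorname{dist}(\mathcal Rg_j,\mathbb Z)\|^2_{L^2(\Theta\times\mathbb R)}=O(\alpha_j\ell_j),\qquad\limsup_j\ell_j^{-1}\|g_j\|_{L^2}^2\le K<\infty.$$

*Then $\mathcal Rg_j$ is bounded in $L^1(\Theta\times\mathbb R)$. If $g_j\to g$ as distributions, then $g$ is a pencil object and $|\Theta|\deg g\le2\pi^2K$.*

**Proof:** Write $u_j=\mathcal Rg_j$ and $\Delta_hu(\theta,s)=u(\theta,s+h)-u(\theta,s)$, and let $\|\cdot\|$ be the norm of $L^2(\Theta\times\mathbb R)$. We have $\int_0^\infty|e^{ih\sigma}-1|^2h^{-2}dh=\pi|\sigma|$. The slice theorem and Plancherel's formula thus give

$$\int_0^\infty\|\Delta_hu_j\|^2\,\frac{dh}{h^2}\le4\pi^2\|g_j\|_{L^2}^2.\tag{3.8}$$

Fix $\eta\in(0,\frac12)$. The interval $[\alpha_j^{1-\eta},\alpha_j^\eta]$ has measure $(1-2\eta)\ell_j$ with respect to $dh/h$. It therefore contains a number $h_j$ such that

$$\limsup_jh_j^{-1}\|\Delta_{h_j}u_j\|^2\le K_\eta:=\frac{4\pi^2K}{1-2\eta}.$$

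Let $v_j$ be $u_j$ rounded to a nearest integer. Since $h_j^{-1}\|u_j-v_j\|^2=O(\alpha_j^\eta\ell_j)\to0$, the same bound holds for $v_j$. Let $w_j(\theta,s)$ be the mean of $v_j(\theta,\cdot)$ over $[s,s+h_j]$. As $|k|\le k^2$ for integers $k$,

$$\int_\Theta\operatorname{Var}w_j(\theta,\cdot)\,d\theta=h_j^{-1}\|\Delta_{h_j}v_j\|_{L^1}\le h_j^{-1}\|\Delta_{h_j}v_j\|^2\le K_\eta+o(1).\tag{3.9}$$

Moreover, (3.8) yields

$$\|w_j-u_j\|\le\|v_j-u_j\|+\Big(\frac1{h_j}\int_0^{h_j}\|\Delta_hu_j\|^2dh\Big)^{1/2}\le\|v_j-u_j\|+2\pi h_j^{1/2}\|g_j\|_{L^2}\to0.$$

All supports lie in a fixed bounded set and $|w_j(\theta,s)|\le\operatorname{Var}w_j(\theta,\cdot)$. The first claim follows.

Now let $g_j\to g$. Along a subsequence, $u_j-v_j$ and $u_j-w_j$ tend to zero in $L^2(\mathbb R)$ for almost every $\theta\in\Theta$. By (3.9) and Fatou's lemma, $V(\theta)=\liminf_j\operatorname{Var}w_j(\theta,\cdot)$ satisfies $\int_\Theta V\le K_\eta$.

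For almost every $\theta\in\Theta$, Helly's theorem gives a further subsequence of $w_j(\theta,\cdot)$ that converges in $L^1$ to a function of variation at most $V(\theta)$. This function is also the limit of $v_j(\theta,\cdot)$ and of $u_j(\theta,\cdot)$. It is thus integer-valued and equals $\mathcal R_\theta g$. Since $V$ is bounded on a set of positive measure, Theorem 3.3 applies. We obtain $2|\Theta|\deg g\le K_\eta$, and let $\eta\to0$. ∎

We can now solve the planar problem. Condition (b) below is included because it passes to slices of three-dimensional objects.

**Theorem 3.6 (Classification of Phase-Wrapping Ambiguities).** *For a compactly supported $g\in L^1(\mathbb R^2)$ and a set $\Theta\subset[0,2\pi)$ of positive measure, the following are equivalent.*

*(a) $g$ is invisible at almost every $\theta\in\Theta$ and lies in $L^{2,\infty}$.*

*(b) $g$ is invisible at almost every $\theta\in\Theta$ and*

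$$\liminf_{T\to\infty}\frac1{\log T}\int\min(|g|^2,T|g|)\,d\mathbf x<\infty.\tag{3.10}$$

*(c) $g=g_H$ for a pencil $H$.*

*Every pencil generates such a function.*

**Proof:** Let $\mu(t)=|\{|g|>t\}|$. The integral in (3.10) equals $\int_0^T2t\mu\,dt+T\int_T^\infty\mu\,dt$. This is $O(\log T)$ if $g\in L^{2,\infty}$ has compact support, so (a) implies (b).

Assume (b). Infinitely many projections of $\Im g$ vanish, so $g$ is real. There is a sequence $T_j\to\infty$ for which the truncations $g_j=g\mathbb 1_{|g|\le T_j}$ satisfy

$$\|g_j\|_{L^2}^2+T_j\|g-g_j\|_{L^1}=O(\log T_j).$$

Almost everywhere on $\Theta\times\mathbb R$, we have $\operatorname{dist}(\mathcal Rg_j,\mathbb Z)^2\le|\mathcal R(g-g_j)|$. Lemma 3.5 with $\alpha_j=1/T_j$ gives (c).

The remaining claims follow from Lemma 3.2 and Theorem 3.4. ∎

The class of invisible objects is much larger than the known examples suggest. The polynomials $Q$ allowed by the degree bounds in §3.2 form an affine space of dimension $\sum_{j=1}^n(2j+1)=n(n+2)$. All those close to $(z-1)\cdots(z-n)$ have positive real roots and thus come from reduced pencils. Different $Q$ give different objects. Hence the objects of degree $n$ depend on $n(n+2)$ real parameters, whereas $n$ discs account for only $3n$.

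**Example 3.7 (A Non-Negative Invisible Object Not Made of Discs).** Let

$$H(\theta)=\begin{pmatrix}5+2\cos\theta&\sin\theta\\ \sin\theta&5-2\cos\theta\end{pmatrix}.$$

Its eigenvalues $\lambda_\pm=5\pm h$, where $h=(4\cos^2\theta+\sin^2\theta)^{1/2}$, are positive. So $H$ is reduced. We find $r_\pm=5\pm4h^{-3}\ge1$. The caustic thus consists of two nested, strictly convex parallel curves of an ellipse, and all its points are regular. By Theorem 3.4, $g_H$ is bounded below and blows up along these non-circular curves. It is supported in $\Omega_7$. For a large integer $m$, the invisible object $g_H+m\,b_{0,8}$ is therefore non-negative.

The integrability assumption is sharp in both directions. By Theorem 3.4(c), a function $g\ne0$ as in Theorem 3.6 has $\lim t^2|\{|g|>t\}|\ge1/\pi$, with equality only for $\pm b_{\mathbf c,\rho}$. On the other hand, $|\{b_{\mathbf c,\rho}>t\}|=\min(\pi\rho^2,1/(\pi t^2))$. Sum these functions over infinitely many disjoint discs in $\Omega_1$ with rapidly decreasing radii. The result is invisible, and $t^2|\{g>t\}|$ tends to infinity as slowly as we please. It is not a pencil object.

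**Result 3.1 (Ambiguities in a Slice).** *In weak $L^2$, the wrapping errors permitted by tomographic consistency are exactly the spectral shift functions of finite symmetric pencils. An object of this class that is invisible on an arbitrarily small wedge of angles is invisible at all angles.*

### 3.5 Uniqueness of Phase Contrast Tomography

**Corollary 3.8 (Ambiguities for One Rotation Axis).** *Let $N_1,N_2$ be specimens with $g=N_1-N_2\in L^{2,\infty}(\mathbb R^3)$. Let $\Theta$ have positive measure and let $U$ be a non-empty open subset of the detector. Then $I_\theta(N_1)=I_\theta(N_2)$ on $U$ for all $\theta\in\Theta$ if and only if almost every slice $g_y$ of $g$ is a pencil object. In this case, all holograms agree everywhere and*

$$\int\deg g_y\,dy\le\pi\liminf_{t\to\infty}t^2|\{|g|>t\}|.$$

**Proof:** Suppose that the intensities agree. By Theorem A.1 and Fubini's theorem, almost every slice is invisible at almost every $\theta\in\Theta$. As above, $\int_{\mathbb R^3}\min(|g|^2,T|g|)=O(\log T)$. By Fatou's lemma, almost every slice satisfies (3.10), and Theorem 3.6 applies. The converse follows from (2.2). The inequality follows from Theorem 3.4(c) and Fatou's lemma, since $\sum m_j\le\sum m_j^2$. ∎

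For $g\in L^2$, the right hand side vanishes. The bound on the phase shifts in [1, §3.5] is thus not needed for uniqueness.

### 3.6 Several Rotation Axes

It is natural to ask whether further rotation axes remove the ambiguities. The functions (1.1) on balls in $\mathbb R^3$ survive for all axes. To show that nothing else does, we use that two slices sharing a line must agree on it.

**Lemma 3.9 (Trace on a Line).** *Let $g$ be a pencil object in the $(x,z)$-plane. For all but finitely many $x$, the function $g(x,\cdot)$ is unbounded exactly near the finitely many $z_0$ with $(x,z_0)\in\Gamma$. Near each such point, $\Gamma$ is an analytic graph $z=\zeta(x)$. The number $\zeta''(x)/(1+\zeta'(x)^2)$ is non-zero and is determined by the germ of $g(x,\cdot)$ at $z_0$.*

**Proof:** Let $g=g_H$ with $H$ reduced. We exclude the abscissae of the non-regular points and the eigenvalues of $A\pm C$. The latter cover all vertical tangents. The remaining vertical lines meet $\Gamma$ transversally, at regular points, and Theorem 3.4(b) gives the first two claims.

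The germ of $g(x,\cdot)$ determines $G(x,\cdot)$ by continuation from the bounded side. Hence it determines $S(z):=S(x,z)$. Expressing the distance and the radius of curvature through $\zeta$, we obtain on the unbounded side

$$\lim_{z\to z_0}(z-z_0)S(z)^2=\frac{m_j^2}{2\pi^2}\,\frac{\zeta''(x)}{1+\zeta'(x)^2}\ne0.$$

It remains to recover $m_j$ from $S$.

Let $\theta(z)$ be the zero that appears in (3.6), and put $\tau=\tan(\theta/2)$. Differentiating $\lambda_j(\theta)=x\cos\theta+z\sin\theta$ gives $1/q_j=\partial_z\theta/\sin\theta=\partial_z\log\tau$. Therefore

$$S=\frac{m_j}{2\pi i}\frac{\partial_z\kappa}{\kappa}\qquad\text{with}\quad\kappa=\bar\tau/\tau.$$

As functions of real $z$, both $\tau$ and $\bar\tau$ are roots of

$$\det\big((C+A-x)+2\tau(B-z)+\tau^2(C-A+x)\big)=0.$$

They thus continue to algebraic functions of $z\in\mathbb C$. The coefficients of $\tau^0$ and $\tau^{2n}$ are non-zero and independent of $z$. So no root has a zero or a pole at finite $z$. The substitutions $\tau=\omega/z$ and $\tau=z/\omega$ lead, as $z\to\infty$, to the equations $\det(C\pm(A-x)-2\omega)=0$. Hence $n$ roots are asymptotic to non-zero multiples of $1/z$, and $n$ roots to non-zero multiples of $z$.

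Consequently, each branch of $\kappa$ behaves like $cz^k$ at infinity, with $c\ne0$ and $k\in\{0,\pm2\}$. As $S\ne0$, the algebraic function $\kappa$ is not constant and must have a pole. So $k=2$ occurs. We conclude that $m_j/\pi$ is the largest value of $\lim_{z\to\infty}|zS(z)|$ among the analytic continuations of $S$. ∎

**Theorem 3.10 (Three Axes Leave Only Balls).** *Let $g\in L^{2,\infty}(\mathbb R^3)$ have compact support, and let three pairwise non-parallel rotation axes lie in one plane. Assume that, for each axis, $g$ is invisible on a set of angles of positive measure. Then*

$$g=\sum_k\mu_k\,b_{\mathbf c_k,\rho_k}\qquad\text{with}\quad\mu_k\in\mathbb Z,\quad\sum_k\mu_k^2\rho_k<\infty,$$

*for at most countably many distinct balls. The series converges in $L^1$, and $g$ is invisible from every direction.*

**Proof:** Use coordinates $(\mathbf w,z)\in\mathbb R^2\times\mathbb R$ with the axes in the plane $z=0$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3\in\mathbb R^2$ be unit normals of the axes. As in Corollary 3.8, for almost every line $L$ parallel to some $\mathbf e_i$, the restriction of $g$ to $L\times\mathbb R$ is a pencil object. Denote its caustic by $\Gamma_L$. The polynomial $Q$ of the slice is computed from its moments and thus depends measurably on $L$. The exceptional sets below are therefore measurable, and Fubini's theorem applies to them.

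*Step 1: The singular set is analytic.* Let $\Sigma(\mathbf w)$ be the set of $z$ near which $g(\mathbf w,\cdot)$ is not essentially bounded, and put $L_i=\mathbf w+\mathbb R\mathbf e_i$. For almost every $\mathbf w$, Lemma 3.9 applies in all three slices. Then $\{\mathbf w\}\times\Sigma(\mathbf w)$ is finite and is the intersection of $\{\mathbf w\}\times\mathbb R$ with each $\Gamma_{L_i}$.

For fixed $l$, the $l$-th smallest element $\zeta(\mathbf w)$ of $\Sigma(\mathbf w)$ is a measurable function on a measurable set. Every caustic lies in an algebraic curve, because both coordinates of $\gamma_j$ are algebraic functions of $e^{i\theta}$. We apply Lemma B.2 in coordinates along $\mathbf e_1,\mathbf e_2$. Up to a null set, the domain of $\zeta$ is a countable union of sets $E$ of positive measure, on each of which $\zeta$ agrees with an analytic function $\tilde\zeta$ defined on a connected open set.

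*Step 2: It consists of spheres.* Almost every $\mathbf w\in E$ is a density point of $E$ along each $L_i$. Near such a point, the graph of $\tilde\zeta$ over $L_i$ coincides with $\Gamma_{L_i}$. The three slices share the function $g(\mathbf w,\cdot)$. By Lemma 3.9, there is thus one number $c\ne0$ with

$$\partial_{\mathbf e_i}^2\tilde\zeta=c\,\big(1+(\partial_{\mathbf e_i}\tilde\zeta)^2\big)\quad\text{at }\mathbf w,\qquad i=1,2,3.$$

A quadratic form on $\mathbb R^2$ is determined by three pairwise non-parallel directions. Hence $D^2\tilde\zeta=c\,(\mathrm{Id}+\nabla\tilde\zeta\otimes\nabla\tilde\zeta)$ at $\mathbf w$. This means that the graph is umbilical there, with non-zero curvature. Since $|E|>0$, it is umbilical everywhere by analyticity, and so is part of a sphere. Thus countably many distinct spheres, with centres $\mathbf c_k$ and radii $\rho_k$, together contain $\{\mathbf w\}\times\Sigma(\mathbf w)$ for almost every $\mathbf w$.

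*Step 3: The coefficients.* In almost every slice, each curve $\gamma_j$ now has uncountably many points on the section of one of these spheres. By analyticity, it runs along this circle, so $\lambda_j$ has the form $\mathbf c\cdot\mathbf n_\theta\pm\rho$. The slice is therefore the restriction of a finite sum $\sum_k\mu_k(L)b_{\mathbf c_k,\rho_k}$ with integers $\mu_k(L)$.

For almost every $\mathbf w$ in the projection of the $k$-th ball, the upper point of its sphere over $\mathbf w$ lies on no other sphere. Comparing the singularities of $g(\mathbf w,\cdot)$ there gives $\mu_k(L_1)=\mu_k(L_2)$. The two sides depend on different coordinates of $\mathbf w$, so both equal a constant $\mu_k$ almost everywhere. This proves the representation. Theorem 3.4(c) and Fatou's lemma give

$$\frac2\pi\sum_k\mu_k^2\rho_k\le\liminf_{t\to\infty}t^2|\{|g|>t\}|<\infty.$$

Since $\|b_{\mathbf c,\rho}\|_{L^1(\mathbb R^3)}=\pi\rho^2$, the series converges in $L^1$. All its projections are therefore integer-valued. ∎

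**Example 3.11 (Two Axes Do Not Suffice).** For non-parallel unit vectors $\mathbf a_1,\mathbf a_2$, consider

$$g(\mathbf x)=\frac1\pi\big(1-|\mathbf x|^2-(\mathbf a_1\cdot\mathbf x)(\mathbf a_2\cdot\mathbf x)\big)^{-1/2}$$

on the ellipsoid where the bracket is positive, extended by zero. Then $g\in L^{2,\infty}$. Its integral along any line of unit direction $\mathbf e$ through the ellipsoid is $(1+(\mathbf a_1\cdot\mathbf e)(\mathbf a_2\cdot\mathbf e))^{-1/2}$. Thus $g$ is invisible for rotations about $\mathbf a_1$ and about $\mathbf a_2$, but not from every direction.

**Result 3.2 (Ambiguities for Several Axes).** *In weak $L^2$, arbitrarily short tilt series about three coplanar axes remove every wrapping ambiguity that can be removed by any set of directions. Two axes never do.*

## 4 Regularized Reconstruction

Pencil objects are unbounded, so one may doubt that they matter for realistic specimens. They do arise, however, as limits of smooth objects that almost fit the data. Motivated by the $L^2$-regularization used in [1], we consider a planar pure phase object, that is, a real $N^\dagger\in L^2(\Omega_R)$. The Tikhonov functional for its recovery from the transmission functions is

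$$J_\alpha(N)=\int_0^{2\pi}\|O_\theta(N)-O_\theta(N^\dagger)\|_{L^2(\mathbb R)}^2\,d\theta+\alpha\|N\|_{L^2}^2,$$

defined for real $N\in L^2(\Omega_R)$. The next theorem identifies the $\Gamma$-limit of $J_\alpha/(\alpha\log(1/\alpha))$.

**Theorem 4.1 (Quantized Levels of the Tikhonov Functional).**

*(a) Let $\alpha_j\to0^+$ and $\limsup_jJ_{\alpha_j}(N_j)/(\alpha_j\log(1/\alpha_j))\le K<\infty$. Then a subsequence of $N_j-N^\dagger$ converges in the sense of distributions. Every such limit is a pencil object of degree at most $\pi K$.*

*(b) For every pencil object $g$ supported in $\Omega_R$, there are smooth real functions $g_\alpha$ supported in $\Omega_R$ with $g_\alpha\to g$ as distributions and*

$$\lim_{\alpha\to0}\frac{J_\alpha(N^\dagger+g_\alpha)}{\alpha\log(1/\alpha)}=\frac{\deg g}\pi.$$

**Proof:** (a) Put $g_j=N_j-N^\dagger$. We have

$$|O_\theta(N_j)-O_\theta(N^\dagger)|=|e^{-2\pi i\mathcal R_\theta g_j}-1|\ge4\operatorname{dist}(\mathcal R_\theta g_j,\mathbb Z).$$

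Hence Lemma 3.5 applies with $\Theta=[0,2\pi)$, and $\mathcal Rg_j$ is bounded in $L^1$. By the slice theorem,

$$|\langle g_j,\varphi\rangle|\le c\,\|\mathcal Rg_j\|_{L^1}\sup_{\boldsymbol\xi}(1+|\boldsymbol\xi|)^3|\hat\varphi(\boldsymbol\xi)|$$

for all Schwartz functions $\varphi$. So a subsequence converges. By Lemma 3.5, any limit $g$ is a pencil object with $2\pi\deg g\le2\pi^2K$.

(b) By (a), it suffices to bound the upper limit. Write $g=g_H$, where $H$ has size $n=\deg g$ and $\|H\|\le R$. The case $n=0$ is trivial.

First assume that $\|H\|<R$ and that the $2n$ eigenvalues of $H(\theta)$ and $\check H(\theta)$ are distinct for almost every $\theta$. Let $\phi$ be a smooth radial mollifier supported in $\Omega_1$, and let $g_\alpha$ be the convolution of $g$ with $\alpha^{-2}\phi(\cdot/\alpha)$. For small $\alpha$, it is supported in $\Omega_R$. The projection $\mathcal R_\theta g_\alpha$ is integer-valued except within distance $\alpha$ of the $2n$ eigenvalues. The data term is therefore $O(\alpha)$.

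Let $T_\theta(\sigma)$ be the trace in (3.1). Using the bound in (3.1), we obtain

$$\|g_\alpha\|_{L^2}^2=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^\infty|T_\theta(\sigma)|^2|\hat\phi(\alpha\sigma\mathbf n_\theta)|^2\frac{d\sigma}\sigma\,d\theta=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_1^{1/\alpha}|T_\theta(\sigma)|^2\frac{d\sigma}\sigma\,d\theta+O(1).$$

For almost every $\theta$, $T_\theta$ is a sum of $2n$ exponentials with distinct frequencies and coefficients $\pm1$. The logarithmic mean of $|T_\theta|^2$ thus tends to $2n$. By dominated convergence, $\|g_\alpha\|_{L^2}^2/\log(1/\alpha)\to n/\pi$. Adding $N^\dagger$ does not change this limit.

In general, let $C_0$ be diagonal with distinct entries in $(0,R)$, and put $H_\eta=(1-\eta)H+\eta C_0$ for $0<\eta\le1$. Then $\|H_\eta\|<R$. The discriminant of $\det(z-H_\eta(\theta))\det(z-\check H_\eta(\theta))$ is polynomial in $\eta$, trigonometric in $\theta$ and non-zero at $\eta=1$. So $H_\eta$ satisfies the above assumptions for all but finitely many $\eta$. By (3.1), $g_{H_\eta}\to g$ in $W^{-1,2}$ as $\eta\to0$. Letting $\eta$ tend to zero sufficiently slowly with $\alpha$ completes the proof. ∎

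**Result 4.1 (Spurious Reconstructions).** *If $J_\alpha(N_\alpha)\le K\alpha\log(1/\alpha)$ with $K<1/\pi$, then $N_\alpha$ converges to the true object as a distribution, however strongly its phase is wrapped. The constant $1/\pi$ is sharp. The spurious limits that first appear at the level $n/\pi$ differ from the true object exactly by the pencil objects of degree $n$.*

## 5 Summary and Conclusions

We have determined which phase-wrapping errors are compatible with the Helgason–Ludwig conditions. In weak $L^2$, they are generated slice by slice by triples of real symmetric matrices. Non-commuting matrices give invisible objects that are not combinations of discs, including non-negative ones. Three coplanar rotation axes eliminate everything except combinations of balls, and three is the least number that does so. The size of the matrices also fixes the level at which an ambiguity appears in the Tikhonov functional.

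The finite description fails in every class that allows $t^2|\{|g|>t\}|$ to grow at a prescribed rate, and we have not classified all integrable invisible objects. We also do not know whether the three axes in Theorem 3.10 need to be coplanar. Theorem 4.1 measures the misfit in the transmission functions and makes no claim about the iterates of a particular algorithm.

## Appendix A: Mathematical Background

**Theorem A.1 (Near-Field Uniqueness [2, Corollary 2]).** *Any transmission function $O$ for which $O-1$ is a compactly supported distribution is determined by the restriction of $|\mathcal D(O)|^2$ to an arbitrary non-empty open set.*

**Theorem A.2 (Kronecker [16, Ch. XV, §10]).** *A series $1+\sum_{k\ge1}d_kz^{-k}$ with complex coefficients represents a quotient of coprime monic polynomials of degree $n$ if and only if $(d_{i+j-1})_{i,j\ge1}$ has rank $n$. In this case, the leading $n\times n$ minor is non-zero. The coefficients of both polynomials are then fixed polynomials in the $d_k$, divided by this minor.*

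**Theorem A.3 (Hanselka [9, Theorem 1]).** *Let $f\in\mathbb R[t,Z]$ be monic of degree $n$ in $Z$, and let $f(t,\cdot)$ have only real roots for every real $t$. Then $f=\det(Z-M(t))$ for a symmetric $n\times n$ matrix $M$ over $\mathbb R[t]$.*

**Theorem A.4 (Rellich [17, Ch. II, §6]).** *If a Hermitian matrix depends real analytically on $\theta\in\mathbb R$, its eigenvalues can be listed, with multiplicity, as real analytic functions on $\mathbb R$.*

## Appendix B: Supplementary Proofs

**Lemma B.1 (A Sublevel Estimate).** *Let $q(a,v)$ be complex-valued and real analytic near $[0,2\pi]\times[0,v_0]$, with $q(a,0)=0$. Then there is a constant $c$ such that, for all $a\in[0,2\pi]$ and $\varepsilon>0$,*

$$\int_{\{0<v<v_0:\ |q(a,v)|<\varepsilon\}}|q(a,v)|^2\,\frac{dv}v\le c\,\varepsilon^2.$$

**Proof:** Any range $v\ge v_1>0$ contributes at most $\varepsilon^2\log(v_0/v_1)$. By compactness, it thus suffices to work near a point $(a_0,0)$, and we may assume $q\not\equiv0$. We split off a power of $a-a_0$ and apply the Weierstrass preparation theorem. This shows that $|q(a,v)|$ is comparable, uniformly in $a$, to the modulus of a polynomial

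$$\Pi(v)=c_a\,v\prod_{i=1}^D(v-z_i),$$

where $D$ is fixed and $c_a,z_i\in\mathbb C$ depend on $a$. It suffices to prove the estimate for $\Pi$.

The intervals $[|z_i|/2,2|z_i|]$ contribute at most $\varepsilon^2D\log4$. Outside them, $2^{-D}\mu\le|\Pi|\le\mu$ for $\mu(v)=|c_a|v\prod_i\max(v,|z_i|)$. Since $\mu'\ge\mu/v$ almost everywhere, the remaining contribution is at most $\int_{\mu<2^D\varepsilon}\mu\mu'\,dv\le4^D\varepsilon^2/2$. ∎

**Lemma B.2 (Separately Algebraic Functions).** *Let $\zeta$ be a real measurable function on a measurable set $E\subset\mathbb R^2$. Assume that, for almost every line parallel to either coordinate axis, the graph of $\zeta$ over almost all points of $E$ on this line lies in a real algebraic curve. Then, up to a null set, $E$ is a countable union of measurable sets on each of which $\zeta$ agrees with an analytic function on a disc.*

**Proof:** The hypothesis passes to subsets. By exhaustion, it suffices to find one such set of positive measure when $|E|>0$. We may assume that all non-empty horizontal sections of $E$ have positive length.

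Let $V(x,z)\in\mathbb R^M$ be the vector of all monomials of degree at most $D$. Put $W(x,y)=V(x,\zeta(x,y))$ on $E$ and $W=0$ elsewhere. Let $Y_D$ be the measurable set of those $y$ for which $W(x_1,y),\dots,W(x_M,y)$ are linearly dependent for almost all $x_1,\dots,x_M$. By assumption, the sets $Y_D$ cover almost every $y$. We may thus fix $D$ and replace $E$ by $E\cap(\mathbb R\times Y_D)$, keeping $|E|>0$.

Let $r$ be the largest integer for which $W(x_1,y),\dots,W(x_r,y)$ are independent on a set of $(x_1,\dots,x_r,y)$ of positive measure. Then $1\le r<M$. By Fubini's theorem, we can fix $x_1,\dots,x_r$ with the following properties:

- These vectors are independent for $y$ in a set $Y$ of positive measure.
- $W(x,y)$ lies in their span for almost all $(x,y)\in\mathbb R\times Y$.
- The hypothesis holds on the lines $x=x_i$.

After shrinking $Y$, each $\zeta(x_i,\cdot)$ agrees on $Y$ with an analytic function $\zeta_i$ on an interval containing $Y$. The vectors $V(x,z)$ span $\mathbb R^M$. Hence some minor $F(x,y,z)$ of order $r+1$ of the matrix

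$$\big(V(x,z),\,V(x_1,\zeta_1(y)),\dots,V(x_r,\zeta_r(y))\big)$$

is not identically zero. It is analytic, is polynomial in $z$, and vanishes at $z=\zeta(x,y)$ almost everywhere on $E\cap(\mathbb R\times Y)$, a set of positive measure.

The highest non-zero $z$-derivative of $F$ depends only on $(x,y)$ and vanishes only on a null set. So there is an $i\ge0$ such that $\partial_z^iF=0$ and $\partial_z^{i+1}F\ne0$ on the graph of $\zeta$ over a set of positive measure. By the implicit function theorem, countably many analytic graphs over discs cover this part of the graph. One of them gives the required set. ∎
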